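\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tper}{\tau_{\mathrm{per}}}
\newcommand{\topt}{\tau_{\mathrm{opt}}}
\title{The price of periodicity in impulse control of cooperative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}
We consider a cooperative linear system whose state is multiplied by positive diagonal matrices at chosen times, and we compare periodic control with arbitrary protocols. Suppose that the cycles in the graph of the system have length at most $\ell$. Our main result is that any protocol is matched or beaten by splitting its average intervention into $500\ell^2$ equal, evenly spaced fractions. Hence, for a fixed intervention that increases no state variable, irregular timing lowers the frequency needed for stabilization by a factor of at most $500\ell^2$, whatever the rates and the dimension. We show that the order $\ell^2$ is sharp. If the system is also diagonally symmetrizable, irregular timing gains nothing. For every other irreducible, unstable, cooperative system, some intervention succeeds in unevenly spaced pairs and fails when evenly spaced at the same frequency.

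\section*{Keywords}
Impulse differential equations, spectral radius, cooperative systems, optimal scheduling, biological control

\section{Introduction}
This paper determines, up to a constant factor, how much can be lost by restricting the impulse control of a cooperative system $\dot x=Ax$ to evenly spaced times. If a diagonal matrix $D$ is applied with period $\tau$, then stability is decided by the spectral radius $r(D\e^{\tau A})$. Patel and De Leenheer \cite{patel} proved that this is convex in $\tau$ for diagonally symmetrizable $A$, and used this to find the longest effective period for drug campaigns against parasitic worms. They asked whether bursts of interventions, separated by longer pauses, could be more efficient. The question matters because the longest effective period measures the effort needed for elimination only if other schedules cannot do much better.

Several related comparisons are known. For cooperative systems, a periodic death rate is never more effective than its time average, applied continuously \cite{cgp}; see \cite{hsv} for parabolic equations. That comparison uses infinitely many infinitesimal interventions, so it says nothing about how many are needed. The inequality $r(B^2D^2)\geq r(BD)^2$ for non-negative $B$ \cite{cfkk}, and the related results in \cite{altenberg}, compare one periodic protocol with another. Unevenly split products of two positive definite matrices were studied in \cite{aho}, and \cite{fky} proved that for $2\times 2$ matrices, splitting one factor evenly minimizes the trace. On the other hand, periodic treatment can fail by resonating with the life cycle of its target \cite{agur,webb}. We know of no earlier bound, independent of the rates, on the number of interventions that irregular timing can save in a general cooperative system.

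We show that there is such a bound, and that it depends only on the length of the longest cycle in the life cycle graph. The proof uses the functional that governs large deviations of densities and fluxes of Markov chains \cite{bcfg,dv}. It also uses decompositions into cycles of bounded length, a standard way to control departures from reversibility \cite{mathieu}. The new step converts the periodic regime of a non-symmetric system into a path that can be run both forwards and backwards. Such a path can be fitted into a waiting time of any length.

Section \ref{setting} describes the model. Section \ref{results} proves the main inequality, and Section \ref{implications} draws consequences for scheduling. Section \ref{examples} shows that the order of the bound is sharp and returns to the helminth models. Section \ref{discussion} discusses limitations and open questions.

\section{Setting}\label{setting}
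\subsection{Model}
The state $x\in\mathbb R^N$ obeys $\dot x=Ax$ between interventions. After the $k$th waiting time $t_k\geq0$, it is multiplied by a diagonal matrix $D_k$ with positive diagonal entries. A \emph{protocol} is a finite list $(t_k,D_k)_{k=1}^n$ with $\sum_k t_k>0$. Its transition matrix, mean waiting time and mean intervention are
\begin{equation}\label{protocol}
\Phi=D_n\e^{t_nA}\cdots D_1\e^{t_1A},\qquad \tau=\frac1n\sum_{k}t_k,\qquad \bar D=(D_1\cdots D_n)^{1/n}.
\end{equation}
Repeating the protocol stabilizes zero exactly when $r(\Phi)<1$. A protocol with $n=1$ is periodic control.

When only one intervention $D$ is available, we set
\begin{align*}
\tper&=\sup\{\tau>0: r(D\e^{\tau A})<1\},\\
\topt&=\sup\{\tau:\text{some protocol with all }D_k=D\text{ has mean waiting time }\tau\text{ and }r(\Phi)<1\},
\end{align*}
with $\sup\emptyset=0$. This also accounts for schedules that never repeat. If the transition matrices of an infinite schedule tend to zero, their spectral radii are eventually below one, so the upper limit of its mean waiting times is at most $\topt$.

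\subsection{Definitions and Preliminaries}
\begin{defi}
A real matrix $A$ is cooperative if $A_{ij}\geq0$ for $i\neq j$. Its graph has an edge $(i,j)$ whenever $i\neq j$ and $A_{ij}>0$. A cycle is a closed directed path through distinct vertices. The matrix is diagonally symmetrizable if $X^{-1}AX$ is symmetric for some invertible real diagonal $X$.
\end{defi}
The last condition involves only $X^2$, so $X$ may be taken positive. Throughout, $\ell\geq2$ is an integer bounding the lengths of the cycles. For $N\geq2$ one may always take $\ell=N$. Products, quotients and logarithms of vectors are taken entrywise, and $\ln D$ is the vector with entries $\ln D_{ii}$.

In the rest of this section, $A$ is cooperative and irreducible, and $N\geq2$. For a function $J$ on the edges, put $(\partial J)_i=\sum_jJ_{ij}-\sum_jJ_{ji}$. We call $J$ a \emph{flux} if $J\geq0$. For a positive vector $\rho$ and a flux $J$, define the \emph{reward}
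$$
R(\rho,J)=\sum_iA_{ii}\rho_i+\sum_{(i,j)}J_{ij}\Big(1-\ln\frac{J_{ij}}{\rho_iA_{ij}}\Big),
$$
with $0\ln0=0$. It is concave in $J$. If $\dot\rho=\partial J$ and $x$ is a positive solution of $\dot x=Ax$, then
\begin{equation}\label{basic}
\frac{d}{ds}\langle\rho,\ln x\rangle=\sum_iA_{ii}\rho_i+\sum_{(i,j)}\Big(\rho_iA_{ij}\frac{x_j}{x_i}-J_{ij}\ln\frac{x_j}{x_i}\Big)\geq R(\rho,J),
\end{equation}
as one sees by minimizing each term over $x_j/x_i$. Equality holds if $J_{ij}=\rho_iA_{ij}x_j/x_i$ on all edges.

\begin{defi}
A two-way path of duration $T$ from $\mu$ consists of a continuous, piecewise $C^1$ curve $\rho$ of positive vectors on $[0,T]$ with $\rho(0)=\mu$, and piecewise continuous fluxes $J^\pm$ with $\partial J^\pm=\pm\dot\rho$. Its value is $\int_0^T\big(R(\rho,J^+)+R(\rho,J^-)\big)\,ds$.
\end{defi}

We will build fluxes one cycle at a time. Fix a positive probability vector $\nu$, and a flux $\bar J$ that is positive on all edges and satisfies $\partial\bar J=0$. By subtracting cycles one at a time, we can write $\bar J=\sum_\gamma w_\gamma\mathbf 1_\gamma$ with $w_\gamma>0$, where $\mathbf 1_\gamma$ is the indicator of the edges of the cycle $\gamma$.

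On a given cycle, $i^+$ and $i^-$ denote the successor and predecessor of $i$. For a vector $u$, we write $u_\gamma$ for its average over the vertices of $\gamma$. Given numbers $\phi_i=\phi_i^\gamma$ for each $\gamma$ and $i\in\gamma$, put
$$
[\phi]_{ij}=\sum_{\gamma\ni(i,j)}w_\gamma\phi_i^\gamma,\qquad\text{so that}\qquad(\partial[\phi])_i=\sum_{\gamma\ni i}w_\gamma(\phi_i-\phi_{i^-}).
$$
Adding a constant to $\phi$ on a cycle does not change $\partial[\phi]$.

Let $\psi(a,b)=a\ln(a/b)-a+b$ and $H(u)=\sum_i\nu_i\psi(u_i,1)\geq0$. The properties of $\psi$ that we use are listed as (A1)--(A6) in the Appendix. Expanding the logarithm in $R$ gives
\begin{equation}\label{split}
R(\nu u,J)=\Lambda(\nu u,J)-\sum_{(i,j)}\bar J_{ij}\,\psi\big(J_{ij}/\bar J_{ij},u_i\big),
\end{equation}
where
$$
\Lambda(\rho,J)=\sum_iA_{ii}\rho_i+\sum_{(i,j)}\Big(\bar J_{ij}\frac{\rho_i}{\nu_i}-J_{ij}\ln\frac{\bar J_{ij}}{\nu_iA_{ij}}\Big)
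$$
is \emph{linear} in $(\rho,J)$. For $\phi\geq0$, property (A1) then yields
\begin{equation}\label{cost}
R(\nu u,[\phi])\geq\Lambda(\nu u,[\phi])-\sum_\gamma w_\gamma\sum_{i\in\gamma}\psi(\phi_i,u_i).
\end{equation}

\section{Main Results}\label{results}
\begin{theorem}\label{main}
Assume that $A$ is cooperative, and that either
\begin{enumerate}
\item its cycles have length at most $\ell$, and $\kappa\geq500\ell^2$ is a real number, or
\item $A$ is diagonally symmetrizable, and $\kappa=1$.
\end{enumerate}
Then every protocol \eqref{protocol} satisfies
\begin{equation}\label{mainineq}
r\big(D_n\e^{t_nA}\cdots D_1\e^{t_1A}\big)\ \geq\ r\big(\bar D^{1/\kappa}\e^{(\tau/\kappa)A}\big)^{n\kappa}.
\end{equation}
\end{theorem}

The two sides involve the same total time and the same product of interventions. They are equal if $N=1$. Letting $\kappa\to\infty$ gives $r(\Phi)\geq r(\e^{\tau A+\operatorname{diag}(\ln\bar D)})^n$, which is the comparison with continuous control from \cite{cgp}. The content of the theorem is that one finite $\kappa$ works for all rates, waiting times and interventions.

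The proof has two ingredients. The first turns a single two-way path into a bound that is affine in the waiting time.

\begin{lemma}\label{retrace}
Assume that $A$ is cooperative and irreducible, and that there is a two-way path from $\mu$ of duration $T$ and value $V$. Then there is $b\in\mathbb R$ such that
$$
\langle\mu,\ln(\e^{tA}x)-\ln x\rangle\geq V+b(t-2T)\qquad\text{for all }t\geq0\text{ and all positive }x.
$$
\end{lemma}
\begin{proof}
By \eqref{basic}, the left side is at least the integrated reward of any trip of length $t$ that starts and ends at $\mu$ and obeys $\dot\rho=\partial J$. Put $J^0=(J^++J^-)/2$ and $b=\sup_sR(\rho(s),J^0(s))$. Then $\partial J^0=0$, and $R(\rho,J^+)+R(\rho,J^-)\leq2b$ by concavity.

If $t\leq2T$, follow $\rho$ up to time $t/2$ using $J^+$, and return using $J^-$. The reward is at least $V-2b(T-t/2)$.

If $t>2T$, make the whole round trip, and pause at $\rho(s)$ for a time $t-2T$ using the flux $J^0(s)$. The reward is $V+(t-2T)R(\rho(s),J^0(s))$. Now take the supremum over $s$.
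\end{proof}

The second ingredient is the main technical result.

\begin{prop}\label{construction}
Assume that
\begin{enumerate}
\item $A$ is cooperative and irreducible, $N\geq2$, and the cycles have length at most $\ell$, and
\item $\rho$ is a $C^1$ curve of positive probability vectors on $[0,\sigma]$ with $\rho(0)=\rho(\sigma)=\mu$, and $\dot\rho=\partial J$ for a continuous, positive flux $J$.
\end{enumerate}
Then for every $\kappa\geq500\ell^2$ there is a two-way path from $\mu$ of duration $\kappa\sigma/2$ and value at least $\kappa\int_0^\sigma R(\rho,J)\,ds$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
After a permutation, $A$ is block triangular with irreducible diagonal blocks, and these inherit the hypotheses. Each side of \eqref{mainineq} is the maximum of the corresponding quantities for the blocks. So we may assume that $A$ is irreducible and $N\geq2$. In the second case, we may also assume that $A$ is symmetric.

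Put $F=\bar D^{1/\kappa}$, $\sigma=\tau/\kappa$ and $r_0=r(F\e^{\sigma A})$. Let $x^0$ and $y^0$ be the positive right and left Perron vectors of $F\e^{\sigma A}$, with $\langle y^0,x^0\rangle=1$. For $s\in[0,\sigma]$, define
$$
x(s)=\e^{sA}x^0,\qquad y(s)=r_0^{-1}\e^{(\sigma-s)A^\top}Fy^0,\qquad\rho_i=y_ix_i,\qquad J_{ij}=y_iA_{ij}x_j.
$$
Then $\dot\rho=\partial J$, and $\rho(0)=\rho(\sigma)=:\mu$ is a probability vector. Equality holds in \eqref{basic}, and $x(\sigma)=r_0F^{-1}x^0$. Therefore
$$
V_0:=\int_0^\sigma R(\rho,J)\,ds=\ln r_0-\langle\mu,\ln F\rangle.
$$

We claim that there is a two-way path from $\mu$ of duration $\tau/2$ and value at least $\kappa V_0$. In the first case, this is Proposition \ref{construction}. In the second case, $x(\sigma)$ is a left Perron vector of $F\e^{\sigma A}$. Hence $y(s)$ is a constant multiple of $x(\sigma-s)$, and $\rho(\sigma-s)=\rho(s)$. We can then take $J^+(s)=J(s)$ and $J^-(s)=J(\sigma-s)$ on $[0,\sigma/2]$.

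Now let $x$ be the Perron vector of the positive matrix $\Phi$. Applying Lemma \ref{retrace} to each waiting time gives
$$
\ln r(\Phi)=\langle\mu,\ln(\Phi x)-\ln x\rangle\geq\sum_{k=1}^n\big(\langle\mu,\ln D_k\rangle+\kappa V_0+b(t_k-\tau)\big)=n\kappa\ln r_0.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Proposition \ref{construction}]
Rescale time so that $\sigma=1$. We use the notation of Section \ref{setting} with $\nu=\int_0^1\rho\,ds$ and $\bar J=\int_0^1J\,ds$, noting that $\partial\bar J=0$. The functions $u_i=\rho_i/\nu_i$ and $\theta_{ij}=J_{ij}/\bar J_{ij}$ all have time average one. By \eqref{split},
$$
\int_0^1R(\rho,J)\,ds=\Lambda(\nu,\bar J)-c,\qquad\text{where}\quad c=\int_0^1\sum_{(i,j)}\bar J_{ij}\psi(\theta_{ij},u_i)\,ds.
$$
Put $T=\kappa/2$. We will construct a two-way path $(\nu v,[\phi^+],[\phi^-])$ from $\mu$, with $\phi^\pm\geq0$, such that
\begin{gather}
\int_0^Tv_i\,ds=T,\qquad\int_0^T(\phi_i^++\phi_i^-)\,ds=2T\qquad\text{for all }\gamma\text{ and }i\in\gamma,\label{means}\\
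\sum_\gamma w_\gamma\int_0^T\sum_{i\in\gamma}\big(\psi(\phi^+_i,v_i)+\psi(\phi^-_i,v_i)\big)\,ds\leq500\ell^2c.\label{goal}
\end{gather}
By \eqref{cost} and the linearity of $\Lambda$, its value is then at least $\kappa\Lambda(\nu,\bar J)-\kappa c$, as required.

\begin{itemize}
\item \textbf{We first show that $c$ controls the distance from $\mu$ to $\nu$.} Since $\sum\bar J_{ij}(u_j-u_i)=0$,
$$
\frac{d}{ds}H(u)=\sum_{(i,j)}J_{ij}\ln\frac{u_i}{u_j}=\sum_{(i,j)}\bar J_{ij}\big(\psi(\theta_{ij},u_j)-\psi(\theta_{ij},u_i)\big).
$$
Hence $H(u(0))\leq H(u(s))+c$ for all $s$. As $u(0)=u(1)$, we also get $\int_0^1\sum\bar J_{ij}\psi(\theta_{ij},u_j)\,ds=c$. On a cycle $\gamma$, write $\theta_i=\theta_{ii^+}$ and set
$$
q_\gamma(s)=\sum_{i\in\gamma}\big(\psi(\theta_i,u_i)+\psi(\theta_i,u_{i^+})\big),\qquad c_\gamma=\int_0^1q_\gamma\,ds,\qquad\delta_\gamma=\min\big\{1,\sqrt{\ell c_\gamma/2}\big\}.
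$$
Thus
\begin{equation}\label{delta}
\sum_\gamma w_\gamma c_\gamma=2c,\qquad\sum_\gamma w_\gamma\delta_\gamma^2\leq\ell c.
\end{equation}
By (A2) and the Cauchy--Schwarz inequality, the cyclic sequence $\dots,\sqrt{u_i},\sqrt{\theta_i},\sqrt{u_{i^+}},\dots$ has total variation at most $\sqrt{2\ell q_\gamma}$. Any two of its terms differ by at most half of this. Since $\int_0^1(\theta_i+\theta_j)\,ds=2$ and $\int_0^1(\sqrt{\theta_i}+\sqrt{\theta_j})^2ds\leq4$, it follows that
$$
\int_0^1|\theta_i-\theta_j|\,ds\leq2\delta_\gamma\qquad(i,j\in\gamma).
$$
Choose a vertex $i_0$ on each cycle, and put $\beta_i=\int_0^1(s-\frac12)(\theta_i-\theta_{i_0})\,ds$. Integration by parts gives $\int_0^1(s-\frac12)\dot\rho\,ds=\mu-\nu$. Therefore
\begin{equation}\label{beta}
\partial[\beta]=\mu-\nu,\qquad|\beta_i|\leq\delta_\gamma,\qquad|\beta_i-\beta_{i^-}|\leq\delta_\gamma.
\end{equation}
The closed curve can be started at any time $s$, so $\rho(s)-\nu$ has a representation with the same bounds. With (A4), this gives
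$$
H(u)\leq2\langle\rho-\nu,\sqrt u\rangle\leq2\sum_\gamma w_\gamma\delta_\gamma\sum_{i\in\gamma}\big|\sqrt{u_i}-\sqrt{u_{i^+}}\big|\leq2\sum_\gamma w_\gamma\delta_\gamma\sqrt{2\ell q_\gamma}.
$$
The integral of the right side over $[0,1]$ is at most $2\ell\sum w_\gamma c_\gamma=4\ell c$. Hence
\begin{equation}\label{entropy}
H(u(0))\leq(4\ell+1)c\leq\tfrac92\ell c.
\end{equation}

\item \textbf{Next we define an auxiliary flow.} Put $L=12\ell^2$ and $d_i=-\ell(\beta_i-\beta_{i^-})/L$. On each cycle, the $d_i$ sum to zero and $|d_i|\leq\ell\delta_\gamma/L\leq1/4$. Let $p$ solve
\begin{equation}\label{flow}
\nu_i\dot p_i=\frac1\ell\sum_{\gamma\ni i}w_\gamma\big((1+d_i)p_\gamma-p_i\big),\qquad p(0)=u(0).
\end{equation}
This flow averages $p$ over each cycle, with a small bias. It is a cooperative linear system $\dot p=Bp$, so $p$ stays positive. The bias was chosen so that $B\mathbf 1=(\mathbf 1-p(0))/L$, by \eqref{beta}. Thus
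$$
\frac{d}{ds}\big(\e^{-s/L}\e^{sB}\mathbf 1\big)=-\frac1L\e^{-s/L}p(s).
$$
Integrating, and using $\e^{LB}\mathbf 1\geq0$ and $\e<3$, we obtain a bound that does not depend on $N$:
\begin{equation}\label{occupation}
\int_0^Lp_i\,ds\leq3L\qquad\text{for all }i.
\end{equation}
Define
$$
G_\gamma=\sum_{i\in\gamma}(p_i-p_\gamma)\ln\frac{p_i}{p_\gamma},\qquad\Delta_\gamma=\int_0^LG_\gamma\,ds,\qquad E_\gamma=\Delta_\gamma+\ell\delta_\gamma^2.
$$
By \eqref{flow} and (A5),
$$
\ell\frac{d}{ds}H(p)=\sum_\gamma w_\gamma\Big(-G_\gamma+p_\gamma\sum_{i\in\gamma}d_i\ln\frac{p_i}{p_\gamma}\Big)\leq\sum_\gamma w_\gamma\Big(-\frac{G_\gamma}2+\frac{\ell^3\delta_\gamma^2}{L^2}p_\gamma\Big).
$$
Integrate over $[0,L]$, and use \eqref{delta}, \eqref{entropy} and \eqref{occupation}. This gives $\sum w_\gamma\Delta_\gamma\leq9\ell^2c+6\ell^4c/L$, and so
\begin{equation}\label{E}
\sum_\gamma w_\gamma E_\gamma\leq\tfrac{21}2\ell^2c.
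\end{equation}

We also need the currents that carry this flow. On each cycle, define $m_i$ by $m_i-m_{i^-}=(p_\gamma-p_i)/\ell$ and $\max_im_i+\min_im_i=0$. Put
$$
g_i=m_i-p_\gamma\beta_i/L,\qquad g_*=\max_{i\in\gamma}|g_i|.
$$
Then \eqref{flow} reads $\nu\dot p=\partial[g]$. We have $|m_i|\leq\frac1{4\ell}\sum_{j\in\gamma}|p_j-p_\gamma|$. The last sum is at most $2\ell p_\gamma$. By (A3) and Cauchy--Schwarz, it is also at most $\sqrt{\ell p_\gamma G_\gamma}$. Consequently,
\begin{equation}\label{g}
g_*\leq p_\gamma,\qquad g_*\leq\sqrt{\frac{p_\gamma G_\gamma}{16\ell}}+\frac{p_\gamma\delta_\gamma}L.
\end{equation}
With \eqref{occupation} and $L\geq48$, the second bound implies
\begin{equation}\label{gint}
\int_0^L\frac{g_*^2}{p_\gamma}\,ds\leq\frac{\Delta_\gamma}{8\ell}+\frac{6\delta_\gamma^2}{L}\leq\frac{E_\gamma}{8\ell},\qquad\int_0^Lg_*\,ds\leq\sqrt{\frac{3L\Delta_\gamma}{16\ell}}+3\delta_\gamma.
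\end{equation}

\item \textbf{We now construct the path.} It fades from $p$ into a constant vector $z$, which is chosen to restore the time average. Set
\begin{gather*}
a(s)=\max\{1-s^2/L^2,0\},\qquad S=\int_0^T(1-a)\,ds=T-\tfrac23L\geq20L,\\
z=\mathbf 1-\frac1S\int_0^La\,(p-\mathbf 1)\,ds,\qquad v=ap+(1-a)z.
\end{gather*}
Then $\nu v(0)=\mu$ and $\int_0^Tv_i\,ds=T$. Also $z_i\geq3/4$ by \eqref{occupation}, so $v$ is positive. For $s\in[0,L]$, let
$$
h(s)=\beta+\int_0^sg(s')\,ds',\qquad f(s)=h(s)+\frac1S\int_0^La(s')h(s')\,ds'.
$$
We have $\partial[h]=\nu(p-\mathbf 1)$ and $\partial[f]=\nu(p-z)$. Therefore $\nu\dot v=\partial[ag+\dot af]$.

Let $\eta_\gamma$ be the maximum of $|f_i(s)|$ over $i\in\gamma$ and $s\in[0,L]$. Then $\eta_\gamma\leq\frac{31}{30}\big(\delta_\gamma+\int_0^Lg_*\,ds\big)$. From \eqref{occupation}, \eqref{g}, \eqref{gint} and Cauchy--Schwarz, we obtain
\begin{equation}\label{eta}
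\eta_\gamma\leq4L,\qquad\eta_\gamma^2\leq\Big(\frac{31}{30}\Big)^2\Big(16+\frac{3L}{16}\Big)\frac{E_\gamma}\ell\leq\frac{3LE_\gamma}{5\ell}.
\end{equation}
Define
$$
\phi_i^\pm=a(p_\gamma\pm g_i)+\chi_i^\pm,\qquad\chi_i^\pm=(1-a)\Big(z_\gamma-\frac{\eta_\gamma}S\Big)+|\dot a|\eta_\gamma\pm\dot af_i.
$$
Both summands of $\phi_i^\pm$ are non-negative, by \eqref{g} and \eqref{eta}. Terms that are constant on a cycle do not contribute to $\partial$, so $\partial[\phi^\pm]=\pm\nu\dot v$. Since $\int_0^T|\dot a|\,ds=1$,
$$
\frac12\int_0^T(\phi_i^++\phi_i^-)\,ds=\int_0^Tv_\gamma\,ds-\eta_\gamma+\eta_\gamma=T.
$$
Thus we have a two-way path that satisfies \eqref{means}.

\item \textbf{Finally we verify \eqref{goal}.} By (A1),
$$
\psi(\phi_i^\pm,v_i)\leq a\,\psi(p_\gamma\pm g_i,p_i)+\psi\big(\chi_i^\pm,(1-a)z_i\big).
$$
We sum each term over both signs and over $i\in\gamma$, and integrate over $[0,T]$. By (A6), (A2), (A3) and \eqref{gint}, the first term contributes at most
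$$
\int_0^L\Big(2G_\gamma+\frac{2\ell g_*^2}{p_\gamma}\Big)ds\leq3E_\gamma.
$$
For the second term, (A2) and $z_i\geq3/4$ give, for $s>0$,
$$
\sum_\pm\psi\big(\chi_i^\pm,(1-a)z_i\big)\leq8(1-a)\Big((z_i-z_\gamma)^2+\frac{\eta_\gamma^2}{S^2}\Big)+\frac{16\dot a^2}{1-a}\eta_\gamma^2.
$$
The quotient $\dot a^2/(1-a)$ equals $4/L^2$ on $(0,L)$ and vanishes afterwards. Moreover, by (A3), Cauchy--Schwarz and \eqref{occupation},
$$
\sum_{i\in\gamma}(z_i-z_\gamma)^2\leq\frac1{S^2}\sum_{i\in\gamma}\Big(\int_0^L|p_i-p_\gamma|\,ds\Big)^2\leq\frac{3L\Delta_\gamma}{S^2}.
$$
By \eqref{eta} and $S\geq20L$, the second term therefore contributes at most
$$
\frac{24L}S\Delta_\gamma+\ell\eta_\gamma^2\Big(\frac8S+\frac{64}L\Big)\leq40E_\gamma.
$$
By \eqref{E}, the left side of \eqref{goal} is at most $43\cdot\frac{21}2\ell^2c\leq500\ell^2c$.\qedhere
\end{itemize}
\end{proof}

\section{Implications}\label{implications}
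The ratio $\topt/\tper$ is the factor by which the best schedule reduces the number of interventions needed for stabilization. We call it the \emph{price of periodicity}.

\begin{theorem}\label{price}
Assume that
\begin{enumerate}
\item $A$ is cooperative, with cycles of length at most $\ell$, and
\item $D$ is diagonal, with $D_{ii}\in(0,1]$ for all $i$.
\end{enumerate}
Then $r(D\e^{\sigma A})<1$ for every period $0<\sigma<\topt/(500\ell^2)$. In particular,
$$
\tper\leq\topt\leq500\,\ell^2\,\tper.
$$
If $A$ is also diagonally symmetrizable, then $\topt=\tper$.

Conversely, there is an absolute constant $c_0>0$ such that for every $\ell\geq2$, some pair $A,D$ satisfying the two assumptions, with $A$ irreducible, has $0<\tper<\infty$ and $\topt\geq c_0\ell^2\tper$.
\end{theorem}
\begin{proof}
Given such a $\sigma$, choose a protocol with all $D_k=D$, $r(\Phi)<1$ and $\kappa:=\tau/\sigma\geq500\ell^2$. Since $D\leq D^{1/\kappa}$ and $\e^{\sigma A}\geq0$ entrywise, Theorem \ref{main} gives
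$$
r(D\e^{\sigma A})\leq r(D^{1/\kappa}\e^{\sigma A})<1.
$$
The symmetrizable case follows from Theorem \ref{main} with $\kappa=1$. The examples are constructed in Section \ref{resonant}.
\end{proof}

The same method gives a limit on all protocols that can be computed from the uncontrolled system. For an irreducible cooperative $A$, let $\lambda$ be its dominant eigenvalue. Let $x$ and $y$ be the corresponding positive right and left eigenvectors, with $\langle y,x\rangle=1$, and put $\pi_i=y_ix_i$.

\begin{theorem}\label{explicit}
Assume that $A$ is cooperative and irreducible, $N\geq2$, and the cycles have length at most $\ell$. Then every protocol satisfies
$$
r(\Phi)^{1/n}\geq\e^{\lambda\tau}\Big(\sum_i\pi_i\bar D_{ii}^{1/\alpha}\Big)^{\alpha},\qquad\alpha=\ell-1.
$$
No smaller $\alpha>0$ works for all such $A$, even when $n=1$.
\end{theorem}
For $n=1$, this sharpens the Friedland--Karlin bound $r(D\e^{\tau A})\geq\e^{\lambda\tau}\prod_iD_{ii}^{\pi_i}$ \cite{fk}, which is the limit $\alpha\to\infty$.
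\begin{proof}
Take $\nu=\pi$ and $\bar J_{ij}=y_iA_{ij}x_j$ in Section \ref{setting}. Then $\Lambda(\rho,J)=\lambda\sum_i\rho_i+\langle\partial J,\ln x\rangle$. On each cycle, put
$$
\xi_i=\frac\alpha2\ln\frac{u_{i^+}}{u_i},\qquad\phi_i^\pm=u_\gamma(1\pm\tanh\xi_i).
$$
Given a positive probability vector $\mu$, solve $\nu\dot u=\partial[\phi^+]$ with $\nu u(0)=\mu$. The sum $\sum_i\nu_iu_i$ is conserved and $\min_iu_i$ does not decrease, so the solution exists and is positive for all time. It gives a two-way path of any duration, and
$$
-\alpha\frac{d}{ds}H(u)=2\sum_\gamma w_\gamma u_\gamma\sum_{i\in\gamma}\xi_i\tanh\xi_i.
$$
On the other hand, (A6) gives
$$
\sum_\pm\sum_{i\in\gamma}\psi(\phi_i^\pm,u_i)=2u_\gamma\sum_{i\in\gamma}\Big(\xi_i\tanh\xi_i-\ln\cosh\xi_i+\ln\frac{u_\gamma}{u_i}\Big).
$$
Let $m\leq\ell$ be the length of $\gamma$, and let $\omega$ be the oscillation of $\ln u$ on $\gamma$. The deviations $X_i$ of $\ln u_i$ from their average satisfy $|X_i|\leq(m-1)\omega/m\leq\alpha\omega/m$, while $\sum_i|\xi_i|\geq\alpha\omega$. By the convexity of $\exp$ and of $\ln\cosh$,
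$$
\frac1m\sum_{i\in\gamma}\ln\frac{u_\gamma}{u_i}=\ln\Big(\frac1m\sum_{i\in\gamma}\e^{X_i}\Big)\leq\ln\cosh\frac{\alpha\omega}m\leq\frac1m\sum_{i\in\gamma}\ln\cosh\xi_i.
$$
By \eqref{cost}, the path of duration $t/2$ thus has value at least $\lambda t-\alpha H(\mu/\pi)$. Lemma \ref{retrace} with $t=2T$, applied to each waiting time, yields
$$
\tfrac1n\ln r(\Phi)\geq\lambda\tau+\langle\mu,\ln\bar D\rangle-\alpha H(\mu/\pi).
$$
Taking $\mu_i$ proportional to $\pi_i\bar D_{ii}^{1/\alpha}$ proves the inequality.

For sharpness, let $A$ generate the Markov chain on a directed $\ell$-cycle with exit rate $1/\varepsilon$ from state $1$ and exit rate $1$ elsewhere. Then $\lambda=0$ and $\pi_1=\varepsilon/(\varepsilon+\ell-1)$. Letting $D\to\operatorname{diag}(1,0,\dots,0)$, the inequality with exponent $\alpha$ gives
$$
\pi_1^\alpha\leq(\e^{tA})_{11}\leq\e^{-t/\varepsilon}+t^{\ell-1}.
$$
Taking $t=\ell\varepsilon\ln(1/\varepsilon)$ and letting $\varepsilon\to0$ forces $\alpha\geq\ell-1$.
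\end{proof}

Lastly, symmetrizability is necessary for the exact optimality of even spacing. Without it, bursts of two interventions can already be decisive.

\begin{theorem}\label{converse}
Assume that
\begin{enumerate}
\item $A$ is cooperative, irreducible and unstable (that is, $\lambda>0$), and
\item $A$ is not diagonally symmetrizable.
\end{enumerate}
Then there are a diagonal $D$ with $D_{ii}\in(0,1)$, and times $0<h<\tau$, such that
$$
r\big(D\e^{(\tau+h)A}D\e^{(\tau-h)A}\big)<1<r(D\e^{\tau A}).
$$
\end{theorem}
\begin{proof}
The matrix $Q=\operatorname{diag}(x)^{-1}(A-\lambda I)\operatorname{diag}(x)$ generates a Markov chain with stationary distribution $\pi$. We take inner products and adjoints in $L^2(\pi)$. The second assumption implies $Q\neq Q^*$. Let $W$ be the orthogonal complement of the span of all real common eigenvectors of $Q$ and $Q^*$. Then $W$ is non-zero, invariant under $Q$ and $Q^*$, and orthogonal to $\mathbf 1$. For $v\in W$, put $C(t)=\langle v,\e^{tQ}v\rangle_\pi$.

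\begin{itemize}
\item We claim that $\sum_{k\geq0}C''((2k+1)\tau)<0$ for some $v\in W$ and $\tau>0$. (The argument is in the spirit of \cite{deprima}.) Let $\lambda_j=-\zeta+\mathrm i\omega_j$ be the eigenvalues of $Q|_W$ of largest real part, so that $\zeta>0$. Let $P_j$ be their spectral projections, and let $m+1$ be the size of their largest Jordan block. On $W$, as $t\to\infty$,
$$
\sum_{k\geq0}Q^2\e^{(2k+1)tQ}=\frac{t^m\e^{-\zeta t}}{m!}\big(Z(t)+o(1)\big),\qquad Z(t)=\sum_j\e^{\mathrm i\omega_jt}\lambda_j^2(Q-\lambda_jI)^mP_j\neq0.
$$
Suppose that the claim fails. Since $Z$ is almost periodic, $Z(t)+Z(t)^*$ is then positive semi-definite for all $t$. This implies $\ker Z(t)=\ker Z(t)^*$, so the kernel of $Z(t)$ is orthogonal to its range. In particular, $Z(t)$ is not nilpotent, and $m=0$.

The eigenvalues $\lambda_j^2\e^{\mathrm i\omega_jt}$ of $Z(t)$ have non-negative real part for all $t$, which forces $\omega_j=0$. Hence $Z=\zeta^2P$ for an orthogonal projection $P\neq0$ with $QP=PQ=-\zeta P$. The non-zero vectors in its range are common eigenvectors of $Q$ and $Q^*$. This contradicts the definition of $W$.

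\item Fix such $v$ and $\tau$, and let $D_\varepsilon=\operatorname{diag}(\e^{\varepsilon v_i})$. The function
$$
\Psi(\varepsilon,h)=\ln r\big(D_\varepsilon\e^{(\tau+h)Q}D_\varepsilon\e^{(\tau-h)Q}\big)
$$
is the limiting cumulant generating function, per period, of the sum of $v$ along the chain at the intervention times. It is analytic in $\varepsilon$ because the Perron root is simple. Its first two derivatives at $\varepsilon=0$ are the asymptotic mean, which is zero, and the asymptotic variance. Thus $\Psi(\varepsilon,h)=\varepsilon^2\Gamma(h)+O(\varepsilon^3)$, where
$$
\Gamma(h)=C(0)+2\sum_{k\geq1}C(2k\tau)+\sum_{k\geq0}\sum_\pm C\big((2k+1)\tau\pm h\big).
$$
The function $\Gamma$ is even, and $\Gamma''(0)<0$ by the claim. Choosing first $h>0$ and then $\varepsilon>0$ small gives $\Psi(\varepsilon,h)<\Psi(\varepsilon,0)$. Let $2b$ lie strictly between these two numbers, and put $D=\e^{-\lambda\tau-b}D_\varepsilon$. Both required inequalities hold. Since $b=O(\varepsilon^2)$ and $\lambda\tau>0$, we also have $D_{ii}<1$ for small $\varepsilon$.\qedhere
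\end{itemize}
\end{proof}

\section{Examples}\label{examples}
\subsection{Resonant life cycles}\label{resonant}
Here we complete the proof of Theorem \ref{price}. It suffices to treat large $\ell$. Indeed, for bounded $\ell$ we can reduce $c_0$ and use any irreducible, unstable, cooperative $2\times2$ matrix with $D=I/2$.

\emph{One life cycle.} Let $m$ be the largest even integer not exceeding $\ell$. Index the classes by $\mathbb Z/m\mathbb Z$, and put
$$
(Qx)_j=x_{j+1}-x_j,\qquad\omega=\frac{2\pi}m,\qquad\zeta=1-\cos\omega,\qquad A_0=Q+2\zeta I,\qquad\sigma=\frac{2\pi}{\sin\omega}.
$$
Let $D_0$ be the diagonal matrix with ones on $U=\{1,\dots,m/2-1\}$ and zeros elsewhere. The zeros will be removed at the end.

The vector $(\e^{\mathrm i\omega j})_j$ is an eigenvector of $A_0$ with eigenvalue $\zeta+\mathrm i\sin\omega$. So $f_j=\sin(\omega j)$ satisfies $\e^{\sigma A_0}f=\e^{\zeta\sigma}f$. Its positive part $f_+=D_0f$ then satisfies $D_0\e^{\sigma A_0}f_+\geq\e^{\zeta\sigma}f_+$. Hence $r(D_0\e^{\sigma A_0})>1$. At this period, the same cohort is sheltered from every intervention.

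In contrast, a burst of nine interventions is very effective. Let $h\in[m/8,m/4]$. A row sum of $D_0(\e^{hQ}D_0)^8$ is the probability that a walk with eight independent Poisson steps of mean $h$ stays in $U$. This is impossible if all steps lie in $[m/16,m/2]$, because the walk then travels at least $m/2$ and cannot jump over the complement of $U$. The Chernoff bounds $\e^{-h/8}$ and $\e^{-h/3}$, for a step below $h/2$ and above $2h$ respectively, give
\begin{equation}\label{burst}
\|D_0(\e^{hQ}D_0)^8\|_\infty\leq16\e^{-m/64}.
\end{equation}

\emph{Several speeds.} We have $r(D_0\e^{tA_0})>1$ near $t=\sigma$, and also for all large $t$. By compactness, there is a finite set of speeds $\varepsilon\in(0,1]$ such that for every $t\geq\sigma$, one of them has $r(D_0\e^{t\varepsilon A_0})>1$. Let $A$ be block diagonal with the blocks $\varepsilon A_0$, and let $D$ act as $D_0$ on each block. Then $\tper\leq\sigma$.

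Put $P=m/(256\zeta)$, which exceeds $2m$ for large $m$. Choose $q^*$ so that all speeds exceed $2^{-q^*-1}$. For each $q=0,\dots,q^*$, start a burst of nine interventions, spaced $2^qm/4$ apart, at every multiple of $2^qP$. The combined schedule repeats after time $2^{q^*}P$, and its mean waiting time exceeds $P/18$.

Consider a block with $2^{-q-1}<\varepsilon\leq2^{-q}$. Omitting the bursts of the other levels can only increase its transition matrix. By \eqref{burst}, its transition matrix between consecutive multiples of $2^qP$ has norm at most
$$
16\e^{-m/64}\e^{2\zeta P}=16\e^{-m/128},
$$
which is less than one for large $m$. Hence the combined schedule has $r(\Phi)<1$.

Finally, replace the zeros on the diagonal of $D$ by small positive numbers. Join each block to the next by one pair of opposite edges of small weight. The new $A$ is irreducible, and its only new cycles have length two. Both changes increase $D\e^{tA}$ entrywise, so $\tper\leq\sigma$ still holds. By continuity, the schedule still has $r(\Phi)<1$. The first part of Theorem \ref{price} gives $\tper>0$, and
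$$
\frac{\topt}{\tper}\geq\frac P{18\sigma}=\frac{m\cot(\pi/m)}{9216\,\pi}\geq c_0\ell^2.
$$
The same examples show that the order $\ell^2$ in Theorem \ref{main} cannot be lowered.

\subsection{Soil-transmitted helminths}
The model in \cite{patel} has two classes, adult worms in hosts and larvae in the soil, and the drug acts on the adults. Its matrix is cooperative and diagonally symmetrizable. By Theorem \ref{price}, the maximal periods found there for roundworm, whipworm and hookworm are maximal mean waiting times among all schedules. For two classes, this can also be deduced from the trace inequality in \cite{fky}.

Now divide the hosts into any number of groups that share one larval reservoir. Each group may have its own positive contact rate and egg output, and its own drug coverage. The graph is a star with edges in both directions, so $A$ is again diagonally symmetrizable. Thus bursts still cannot reduce the number of treatment rounds needed.

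Suppose instead that there is one host group, and that eggs form a separate class before becoming infective. The graph is then a directed $3$-cycle, and $A$ is not diagonally symmetrizable. If the drug spares a fraction $d$ of the adults (class $1$) and $\lambda>0$, then Theorem \ref{explicit} gives
$$
\topt\leq-\frac2\lambda\ln\big(1-\pi_1+\pi_1\sqrt d\,\big),\qquad\pi_1=\frac{(\lambda-A_{11})^{-1}}{\sum_{i=1}^3(\lambda-A_{ii})^{-1}}.
$$
No campaign with a longer mean waiting time eliminates the parasite in this model, however its rounds are arranged.

\section{Discussion}\label{discussion}
For cooperative systems, the question about bursts raised in \cite{patel} has the following answer.
\begin{itemize}
\item If the system is diagonally symmetrizable, equal interventions at equal intervals are optimal among all protocols with the same $\tau$ and $\bar D$.
\item In general, bursts can help. With cycles of length at most $\ell$, the largest possible reduction in the number of interventions is by a factor of order $\ell^2$.
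\end{itemize}

These statements concern long-run growth in a linear model with constant coefficients. They do not address transient burdens, seasonality or density dependence, and they do not cover the symmetrizable matrices in \cite{patel} that have negative off-diagonal entries. Also, the intervention in Theorem \ref{converse} is tailored to $A$ and acts on every class, so that theorem does not say that bursts help for a prescribed drug.

The constant $500$ has not been optimized and is too large for numerical planning. It would be useful to know the worst-case price of periodicity exactly for $\ell=3$. The examples in Section \ref{resonant} have many more than $\ell$ classes, so the correct order in terms of $N$ alone is also open; Theorem \ref{price} shows that it is at most quadratic.

\section*{Appendix}
We collect the properties of $\psi(a,b)=a\ln(a/b)-a+b$, defined for $a\geq0$ and $b>0$, with $\psi(0,0)=0$.
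\begin{lemma}
The following hold.
\begin{itemize}
\item[(A1)] $\psi$ is jointly convex and positively homogeneous, and hence subadditive.
\item[(A2)] $(\sqrt a-\sqrt b)^2\leq\psi(a,b)\leq(a-b)^2/b$ for $b>0$.
\item[(A3)] $\psi(a,b)+\psi(b,a)=(a-b)\ln(a/b)\geq2(a-b)^2/(a+b)$ for $a,b>0$.
\item[(A4)] $\psi(t,1)\leq2(t-1)(\sqrt t-1)$ for $t>0$.
\item[(A5)] $d\ln t\leq\frac12(t-1)\ln t+d^2$ for $t>0$ and $|d|\leq1/4$.
\item[(A6)] $\sum_\pm\psi(a\pm g,b)=2\psi(a,b)+\sum_\pm\psi(a\pm g,a)$ for $a,b>0$ and $|g|\leq a$.
\end{itemize}
\end{lemma}
\begin{proof}
Property (A1) holds because $\psi(a,b)=b\,\psi(a/b,1)$ and $\psi(\cdot,1)$ is convex. Property (A2) follows from $2(1-t^{-1/2})\leq\ln t\leq t-1$. The inequality in (A3) says that the logarithmic mean is at most the arithmetic mean. For (A4), the bound $\ln t\leq2(\sqrt t-1)$ gives $\psi(t,1)\leq(\sqrt t-1)^2(2\sqrt t+1)$.

Property (A5) is clear if $|t-1|\geq2|d|$. Otherwise $t>1/2$, so $|\ln t|\leq2|t-1|$, and
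$$
\big(|d|-\tfrac12|t-1|\big)|\ln t|\leq\big(2|d|-|t-1|\big)|t-1|\leq d^2.
$$
Finally, (A6) follows from $\psi(t,b)=\psi(t,a)+t\ln(a/b)+b-a$.
\end{proof}

\end{document}
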